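# Comparator circuits have non-uniform approximations of subpolynomial depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparator circuits, which capture the parallel complexity of stable matching, are shown to be approximable in small depth. The main result is that for every comparator circuit with $m$ gates, every reference input $y$, and $\delta=m^{-o(1)}$, there is a boolean circuit of depth $m^{o(1)}$ that errs on at most $\delta w$ outputs for each input at distance $w$ from $y$. The boolean circuit is non-uniform, depends on $y$, and may have superpolynomial size. An approximation of this depth that took the comparator circuit and its evaluation on $y$ as part of the input would give exact evaluation in depth $m^{o(1)}$; that problem remains open.

*Keywords:* Comparator circuits; Circuit depth; Stable matching

## 1. Introduction

We study the depth needed to compute the outputs of a comparator circuit. Evaluating such circuits is equivalent to the stable marriage problem [10, 14], and it has been conjectured that neither problem is in NC [5, 10]. Feder, Megiddo and Plotkin [7] showed that both can be solved in $\sqrt m\,(\log m)^{O(1)}$ parallel time, where $m$ is the size of the instance. They rely on the fact that comparators are non-expansive: changing $w$ inputs changes at most $w$ outputs. We ask how hard it is to find most of the outputs that change.

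We prove that depth $m^{o(1)}$ suffices. More precisely, for every $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for large $m$. For each comparator circuit with at most $m$ gates and each input $y$, some boolean circuit of depth $m^\varepsilon$ computes all but $w/m^\gamma$ of the outputs, on every input at distance $w$ from $y$. There is no assumption on the depth or topology of the comparator circuit. Our approach is to cut the circuit into small pieces that exchange few unexpected values, and to combine approximate solutions for the pieces through the linear inequalities of [7].

Earlier fast algorithms for almost stable matchings [3, 11] measure their error against the size of the whole instance. Here it is measured against the size of the change, which may be much smaller. As an application, for any fixed market, the effect of arrivals and departures on the set of matched individuals can be approximated in depth $m^{o(1)}$. A second consequence is that polynomial-size comparator circuits cannot simulate general computation in an error-tolerant way (Corollary 5.2), unless every function in P has non-uniform circuits of subpolynomial depth.

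The result falls short of a parallel algorithm for stable matching. Our circuits contain tables that depend on the comparator circuit and on $y$, and we bound their size only by an exponential in their depth. We do show that removing this dependence would yield exact evaluation in depth $m^{o(1)}$.

Section 2 states the inequalities of [7] in the form we need. Section 3 proves that a short list of decompositions serves all inputs. Section 4 uses such a list to reduce a circuit to smaller ones. The main theorem and the reduction from exact evaluation are in Section 5, and Section 6 treats stable matching.

## 2. Circuits and runs

A *comparator* is a gate with two input wires and two output wires, one carrying the maximum of the inputs and the other their minimum. A *comparator circuit* $N$ is an acyclic network of comparators in which every wire leaves at most one gate, enters at most one gate, and meets at least one. We write $I$ and $O$ for its sets of input and output wires, and $N(a)$ for its output on $a\in\{0,1\}^I$. A circuit with $n$ gates has at most $4n$ wires and $2n$ inputs. A *boolean circuit* has AND, OR and NOT gates, fan-in at most two, and arbitrary fan-out.

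Let $d$ denote the $\ell_1$ distance. A comparator preserves the number of ones and does not increase distances, so the same is true of $N$. Throughout, a *reference input* $y$ is fixed along with $N$.

**Definition 2.1.** A *run* $x$ assigns two bits to each wire $e$, a value $x_e^-$ at its *tail* and a value $x_e^+$ at its *head*. We require that $x_e^-=y_e$ for $e\in I$, and that each gate map the head values of its input wires to the tail values of its output wires. The run *jumps* at $e$ if $x_e^-\ne x_e^+$. The number of jumps is denoted by $|x|$.

The evaluation of $N$ on $a$ is a run $x^a$ that jumps only on input wires, and $|x^a|=d(a,y)$.

For a vector $f$ with a coordinate $f_e\in[0,1]$ for each wire, let

$$L(f,x)=\sum_{g}\Big(\sum_{e\text{ enters }g}|f_e-x_e^+|-\sum_{e\text{ leaves }g}|f_e-x_e^-|\Big).\tag{1}$$

This is an affine function of $f$. Collecting terms by wires gives

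$$L(f,x)=\sum_{e\in I}|f_e-x_e^+|+\sum_{e\notin I\cup O}\big(|f_e-x_e^+|-|f_e-x_e^-|\big)-\sum_{e\in O}|f_e-x_e^-|.\tag{2}$$

The linear program of [7] asks that the term of each gate in (1) be non-negative. We relax this as follows.

**Definition 2.2.** Let $w=d(a,y)$. The vector $f$ is a *$\delta$-solution* for $a$ if $f_I=a$ and $L(f,x)\ge-\delta(w+|x|)$ for every run $x$.

By non-expansiveness, the true wire values form a $0$-solution.

**Lemma 2.3.** *If $f$ is a $\delta$-solution for $a$, then $d(f_O,N(a))\le2\delta w$.*

**Proof.** By (2), $L(f,x^a)=-d(f_O,N(a))$, while $|x^a|=w$. □

## 3. Decompositions

In this section and the next, $N$ has $n$ gates, $m\ge4$, and $Q$ is an integer with $1\le Q\le n\le m$.

### 3.1. Classes and departures

Designate one input of each gate as *upper* and the other as *lower*. The upper input and the maximum output form the upper *strand* of the gate. The lower input and the minimum output form its lower strand.

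**Definition 3.1.** A *decomposition of height $H$* consists of such a designation and a partition of the strands into *classes* of at most $4n/Q$ strands each. Every class has a *default* in $\{0,1\}$ and a *rank* in $\{1,\dots,H\}$. A gate is *internal* if its strands are in the same class, and is a *border gate* otherwise. At a border gate, the upper class must have a larger rank than the lower class, and a default at least as large.

An end of a wire that lies on a strand takes the class and default of that strand. The head of an output wire takes those of its tail. The tail of an input wire $e$ has default $y_e$. A wire is *cut* if it is an input wire or its two ends lie in different classes. Let $\mu_e$ be the default at the head of $e$, and put

$$D(x)=\sum_{e\text{ cut}}|x_e^+-\mu_e|,\qquad D(f)=\sum_{e\text{ cut}}|f_e-\mu_e|.$$

A non-default value at the head of a cut wire is a *departure*, and one at its tail is an *arrival*. Thus $D(x)$ counts departures. Let $A(x)$ count arrivals, and let $j(x)$ count the jumps on uncut wires.

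For a set $S$ of border gates, let $N_S$ be obtained from $N$ by making every border gate outside $S$ copy its inputs along its two strands. If $S$ contains all border gates, then $N_S=N$. Runs of $N_S$ are defined as before, and so is $L$. A *swap* in a run of $N_S$ is a gate of $S$ whose upper input has head value 0 and whose lower input has head value 1. Giving every end its default defines a run $x^\circ$ of every $N_S$.

**Lemma 3.2.** *A run $x$ of $N_S$ has at most $H\,(D(x)+j(x))$ swaps. Moreover, $A(x)\le D(x)+j(x)$ and $|x^\circ|\le2D(x)+|x|$.*

**Proof.** Mark the ends whose values differ from their defaults. We join the marked ends into paths. An internal gate has equally many marked inputs and outputs, which we pair arbitrarily. At a border gate without a swap, marks continue along the strands. At a swap there are three cases:

- If both defaults are 0, one mark moves from the lower class to the upper.
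- If both are 1, one mark moves from the upper class to the lower.
- If they differ, both inputs are marked and neither output is.

Finally, a mark continues along an uncut wire without a jump.

Every path starts at a departure or at a jump on an uncut wire, so there are at most $D(x)+j(x)$ paths. Each arrival ends a path. Along a path the default is constant, and each swap either ends the path or changes the rank in a fixed direction. Hence a path meets at most $H$ swaps. Every swap is met by a path.

If $x^\circ$ jumps at $e$, then $e$ is cut and $x$ has an arrival, a departure or a jump at $e$. Hence $|x^\circ|\le A(x)+D(x)+|x|-j(x)\le 2D(x)+|x|$. □

### 3.2. Labels

We shall group wires by their values on a sequence of random inputs, much as in min-wise hashing [2]. Let $k=\lceil c\log m\rceil$ for a large constant $c$, let $J=\lceil\log m\rceil$, and let $\ell_i=8k2^i$ for $0\le i\le J$. Here $\log$ has base 2.

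For a sequence $X\in\{0,1\}^{\ell_J}$, let $i$ be the least index below $J$ such that the first $\ell_i$ terms include at least $k$ zeros and at least $k$ ones. If there is none, let $i=J$. The *label* of $X$ is its prefix of length $\ell(X)=\ell_i$. Any sequence that begins with this prefix has the same label.

If $i=0$, the *level* of the label is 0. Otherwise exactly one symbol occurs fewer than $k$ times in the first $\ell_{i-1}$ terms. We call it *rare*. The level is $-i$ if the rare symbol is 1, and $+i$ if it is 0. The *default* of the label is 1 if its level is positive, and 0 otherwise. Its *rank* is the pair (level, number of ones), ordered lexicographically. The default is a non-decreasing function of the rank.

**Lemma 3.3.** *If $X'\le X$ on each of the first $\min(\ell(X),\ell(X'))$ terms, then either the two labels are equal or the label of $X'$ has smaller rank.*

**Proof.** Suppose the labels differ. If they have equal length, then $X'$ has fewer ones, and its level is no larger, since 1 is rare for $X'$ whenever it is rare for $X$.

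If $\ell(X)<\ell(X')$, then $X$, and hence $X'$, has at least $k$ zeros in the first $\ell(X)$ terms. The rare symbol of $X'$ is therefore 1, and its level is negative and larger in absolute value than that of $X$. The case $\ell(X')<\ell(X)$ is symmetric. □

### 3.3. A short list of decompositions

**Proposition 3.4.** *There are positive integers $R=O(\log^3m)$ and $H=O(\log^2m)$ with the following property. For all $N$, $y$, $Q$ and $w\ge1$, there is a list of $2^{O(Q^3)}n$ decompositions of height $H$ such that*

(i) *every input $a$ with $d(a,y)\le w$ satisfies $D(x^a)\le Rw$ in at least one of them;*

(ii) *each of them satisfies $|x^\circ|\le3Rw$.*

**Proof.** Let $\mathcal A$ be any non-empty set of inputs within distance $w$ of $y$. We find one decomposition in which $D(x^a)\le Rw$ for at least a fraction $2^{-4Q^3-2}$ of $\mathcal A$. Since there are at most $2^{2n}$ inputs, repeating this on the inputs not yet served gives (i). Each decomposition serves some input, so (ii) follows from Lemma 3.2.

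Order the gates topologically and divide them into at most $Q$ consecutive *blocks* of at most $\lceil n/Q\rceil$ gates. Let $V_i$ be the set of wires from the first $i$ blocks to later blocks. For a uniformly random $a\in\mathcal A$, let $X_e$ be the value on wire $e$, and put $p_e=\Pr[X_e=1]$ and $q_e=\min(p_e,1-p_e)$. By non-expansiveness, each evaluation differs from that of $y$ on at most $w$ wires of $V_i$. Thus

$$\sum_{e\in V_i}q_e\le w,\qquad\sum_{e\in I}q_e\le w.\tag{3}$$

The same holds for every non-empty subset of $\mathcal A$.

*Conditioning.* We first remove large correlations, as in global correlation rounding [1]. Say that a wire $v$ *follows* a wire $u$ if $\Pr[X_u\ne X_v]\le q_v/2$. We want

$$\sum_{v\in V_i,\ v\text{ follows }u}q_v\le w/Q^2\quad\text{for all }i\text{ and }u.\tag{4}$$

If (4) fails for $u$, split $\mathcal A$ according to $X_u$ and continue in each part.

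Since $q_e$ is concave in $p_e$, a split does not increase its expectation. If $v$ follows $u$, the expected new value of $q_v$ is at most $\Pr[X_u\ne X_v]\le q_v/2$. So each split lowers the expectation of $\sum_i\sum_{e\in V_i}q_e$ by at least $w/(2Q^2)$. This sum starts at no more than $Qw$, so a random input undergoes at most $2Q^3$ splits on average. With probability at least $\frac12$ it undergoes at most $4Q^3$. Hence some part satisfies (4) and contains at least a fraction $2^{-4Q^3-1}$ of $\mathcal A$. From now on, $X_e$, $p_e$ and $q_e$ refer to that part.

*Sampling.* Draw $\ell_J$ independent inputs from the part. Each wire $e$ receives a sequence of values, and hence a label, whose length we denote by $\ell(e)$.

Consider the $O(m^2)$ events of the forms $X_e=0$, $X_e=1$ and $X_u\ne X_v$. Call the sample *typical* if, for each such event, of probability $p$ say, and each $i$, the number of its occurrences among the first $\ell_i$ inputs is within $\ell_ip/2+k/16$ of $\ell_ip$. By Bernstein's inequality, each condition fails with probability at most $2e^{-k/80}$. For large $c$, the sample is thus typical with probability at least $\frac12$.

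A typical sample has the following properties.

(a) $\ell(e)q_e\le5k$ for every $e$. This is clear at level 0. Otherwise the rare symbol occurs fewer than $k$ times in $\ell(e)/2$ trials, so its probability is below $17k/(4\ell(e))<\frac12$ and must equal $q_e$.

(b) At most $H=(2J+1)(8k+1)$ ranks occur, since by (a) a rare symbol occurs at most $8k$ times in its label.

(c) The value $X_e$ differs from the default of its label with probability at most $13q_e$. At a non-zero level this probability is $q_e$. At level 0 both symbols occur at least $k$ times in $8k$ trials, so $q_e\ge5/64$.

(d) If $q_v\ge1/m$ and $u$ has the same label as $v$, then $v$ follows $u$. Indeed, $\ell(v)q_v\ge5k/8$, because either both symbols occur at least $k$ times in the label or $\ell(v)\ge8km$. The event $X_u\ne X_v$ does not occur in the first $\ell(v)$ trials, so $\ell(v)\Pr[X_u\ne X_v]\le k/8$.

*The decomposition.* At each gate, let the upper input be one of larger rank, breaking ties arbitrarily. Give each strand the label of its input wire. A gate is *tied* if its inputs have different labels of equal rank. The two strands of a tied gate form a class by themselves.

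Group the other strands by label. A label is *large* if its group has more than $n/Q$ strands, and in this case we split the group by blocks. There are fewer than $2Q$ large labels. Classes inherit their ranks and defaults from the labels. For a typical sample this is a decomposition of height $H$.

Call a gate $g$ and an incident wire $e$ a *crossing pair* if neither input sequence of $g$ dominates the other on the first $\ell(e)$ terms. By Lemma 3.3, a tied gate forms a crossing pair with each of its inputs.

Suppose $e$ is the maximum output of $g$ and the pair is not crossing. Then the dominating input has the same label as $e$. By Lemma 3.3, $g$ is not tied and its upper strand has the label of $e$. The same argument applies to the minimum output and the lower strand. Therefore each cut wire is an input wire, or belongs to a crossing pair, or lies in some $V_i$ and has a large label.

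By (c), the expectation of $D(x^a)$ is at most $13\sum_{e\text{ cut}}q_e$. Input wires contribute at most $w$ to this sum, by (3). By (4) and (d), wires of the third kind contribute at most $Q\cdot2Q\cdot w/Q^2+4$, where the last term covers all wires with $q_e<1/m$.

*Crossing pairs.* Let $g$ have inputs $u,v$, and put

$$\alpha=\Pr[X_u>X_v],\qquad\beta=\Pr[X_v>X_u],\qquad p=\Pr[X_u=X_v=1].$$

We use the binary entropy $h$, in natural units, as a submodular measure in the spirit of [12]. The entropy lost at $g$ is

$$\Delta_g=h(p+\alpha)+h(p+\beta)-h(p)-h(p+\alpha+\beta)=\int_0^\alpha\!\!\int_0^\beta\frac{dt\,ds}{(p+s+t)(1-p-s-t)}.$$

For any wire $e$ incident with $g$, the number $p+s+t$ is within $\alpha+\beta$ of $p_e$. So $\Delta_g\ge\alpha\beta/(q_e+\alpha+\beta)$ whenever $q_e>0$.

The probability that the two sequences are incomparable on their first $\ell$ terms is at most $\min(1,\alpha\ell)\min(1,\beta\ell)$. By (a),

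$$q_e\Pr[\text{the sample is typical and }(g,e)\text{ is crossing}]\le\frac{25k^2\alpha\beta}{\max(q_e,\alpha,\beta)}\le75k^2\Delta_g.$$

The losses telescope. Using $h(q)\le q\ln(2m)+1/(2m)$ and (3),

$$\sum_g\Delta_g\le\sum_{e\in I}h(q_e)\le w\ln(2m)+1.$$

Hence, for some typical sample, the expectation of $D(x^a)$ over the part is $O(w\log^3m)$. By Markov's inequality, at least half of the part satisfies $D(x^a)\le Rw$ for a suitable $R=O(\log^3m)$. □

## 4. Decompositions and approximate solutions

Fix an input $a$ with $w=d(a,y)\ge1$, and let $0<\delta\le\frac12$. Define

$$\theta^{-1}=\lceil2\cdot10^5H^2R^2/\delta^2\rceil,\qquad\Lambda=\lceil865HR\,\theta^{-4}\ln(4m+1)\rceil,\qquad T=200\Lambda/\theta.$$

We construct a $\delta$-solution for $a$ from $(1/T)$-solutions for circuits with at most $8n/Q$ gates. Until Section 4.3 we work with an arbitrary decomposition from the list of Proposition 3.4, which need not serve $a$. For a run $x$, write

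$$c(x)=w+|x|+D(x).$$

### 4.1. Restoring a few border gates

We turn each class into a comparator circuit, called a *piece*. It contains the internal gates and uncut wires of the class. The head of a cut wire $e$ becomes an input of its piece, with reference value $\mu_e$. If $e\notin I$, its tail becomes an output of the piece that contains it.

Each strand of a border gate is replaced by a *tap* of two comparators. The first compares the input of the strand with a new input, the *switch*. Its maximum is a new output, the *readout*. The second compares the minimum of the first with another new input, the *feed*. Its maximum is the output of the strand, and its minimum is a new output that we ignore.

The reference values of the switch and feed are 1 and 0. With these values the tap copies its input along the strand. If the switch is 0, then the input goes to the readout and the feed goes to the output of the strand.

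A piece has at most $8n/Q$ gates. Neither it nor its reference input depends on $a$ or on the set $S$ below.

**Lemma 4.1.** *Let $S$ be a set of at most $\Lambda w$ border gates. With $T$ rounds, each computing a $(1/T)$-solution for every piece, one can find a vector $f$ with $f_I=a$ such that*

$$L(f,x)\ge\tfrac{\theta}{8}D(f)-\theta\,c(x)\quad\text{for every run }x\text{ of }N_S.\tag{5}$$

**Proof.** In every round, the input wires of $N$ receive $a$, the taps outside $S$ receive their reference values, and the switches of $S$ receive 0. Let $b^t$ denote the values given in round $t$ to the heads of cut wires and to the feeds of $S$. Outside $I$, let $b^1$ consist of reference values.

Let $o^t$ denote the values returned at the tails of cut wires and at the readouts of $S$. Round them to the nearest bits, obtaining $\hat o^t$. For $g\in S$, the two feeds in $b^{t+1}$ are the maximum and minimum of the two rounded readouts.

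For a cut wire $e\notin I$, set $b_e^{t+1}=\hat o_e^t$, with the following exception. Among the rounds with $\hat o_e^t\ne\mu_e$, we *suppress* the first, every $(4/\theta)$th one after it, and round $T$ if it is among them. In a suppressed round we set $b_e^{t+1}=\mu_e$. Thus $b_e^{T+1}=b_e^1$.

On uncut wires let $f$ be the average of the $T$ solutions. On cut wires let it be the average of $b^1,\dots,b^T$. If $T\kappa_e$ rounds are suppressed at $e$, then

$$\tfrac{\theta}{4}|f_e-\mu_e|\le\kappa_e\le\tfrac{\theta}{4}+\tfrac2T.\tag{6}$$

Let $w^t$ be the total distance of the inputs of the pieces from their references in round $t$. Its average is at most $D(f)+4|S|$. By Lemma 2.3, $d(o^t,\hat o^t)\le2w^t/T$.

A run $x$ of $N_S$ induces runs of the pieces. The input made from a cut wire $e$ has head value $x_e^+$. At a tap of $S$, the switch has head value 0, and the feed has the value that $x$ gives to the output of the strand. These runs have at most $c(x)+4|S|$ jumps in all. So in round $t$, the sum of the expressions (1) over all pieces is at least $-(w^t+c(x)+4|S|)/T$.

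Let $L^t$ be the expression (1) for $N_S$ and $x$, formed with the values of round $t$, using $b^t$ at the heads and $o^t$ at the tails of cut wires. A tap outside $S$ contributes no more to the sum over the pieces than its strand contributes to $L^t$, because its new inputs agree with the induced run and its new outputs have non-positive terms. Similarly, the two taps of $g\in S$ contribute at most the term of $g$ in $L^t$ plus

$$d(b_g^t,x_g^{\rm out})-d(o_g^t,x_g^{\rm in}).$$

Here $x_g^{\rm in}$ and $x_g^{\rm out}$ are the values read and written by $g$ in $x$. Non-expansiveness gives $d(b_g^{t+1},x_g^{\rm out})\le d(\hat o_g^t,x_g^{\rm in})$. Apart from rounding errors, the displayed terms therefore sum over $t$ to at most 2.

To pass from the average of the $L^t$ to $L(f,x)$, we replace the average of $o_e^t$ by $f_e$ at the tail of each cut wire $e\notin I$. Apart from rounding errors, this adds $\kappa_e$ if $x_e^-=\mu_e$ and subtracts $\kappa_e$ otherwise. The second case occurs on at most $c(x)$ wires. Also, the input wires contribute at most $c(x)$ to $D(f)$. Combining these facts with (6),

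$$L(f,x)\ge\tfrac\theta4\big(D(f)-c(x)\big)-\big(\tfrac\theta2+\tfrac4T\big)c(x)-\frac{2|S|}{T}-\frac{3D(f)+c(x)+16|S|}{T}.$$

The last term includes all rounding errors. Since $|S|\le\Lambda\,c(x)$ and $T=200\Lambda/\theta$, (5) follows. □

### 4.2. Sampling the border gates

For a border gate $g$, let $v_g(f)$ be the value of $f$ on its minimum output minus the value on its maximum output. Given $S$ and $f$, call $g$ *violated* if $g\notin S$ and $v_g(f)>4\theta$. The next lemma is an $\varepsilon$-net argument [8].

**Lemma 4.2.** *Let $\pi$ be a probability distribution on the border gates, and let $S$ consist of $\Lambda w$ independent draws from $\pi$. With probability at least $\frac12$, the following holds for every input $a$ at distance $w$ from $y$ and every $f$ satisfying $f_I=a$ and (5): the violated gates have $\pi$-measure at most $\theta$.*

**Proof.** We have $c(x^\circ)\le4Rw$. By (2), $L(f,x^\circ)\le4Rw-d(f_O,x_O^\circ)$. Applying (5) to $x^\circ$ gives

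$$D(f)\le64Rw/\theta,\qquad d(f_O,x_O^\circ)\le8Rw.\tag{7}$$

Let $\tau$ be a multiple of $\theta$ in $[2\theta,1-2\theta]$. Define a run $x$ of $N_S$ in topological order by

$$x_e^+=\begin{cases}1&\text{if }f_e\ge\tau+\theta,\\0&\text{if }f_e\le\tau-\theta,\\x_e^-&\text{otherwise.}\end{cases}$$

If $x_e^+\ne\mu_e$, then $|f_e-\mu_e|\ge\theta$. By (7), $D(x)\le64Rw/\theta^2$ and $d(x_O^+,x_O^\circ)\le8Rw/\theta$.

Suppose $x$ has $U$ upward and $V$ downward jumps outside $I$. Gates preserve the number of ones, so comparison with $x^\circ$ gives

$$|U-V|\le8Rw/\theta+w+|x^\circ|\le12Rw/\theta.$$

Since $x_I^+=a$, (2) and (5) give

$$-\theta\big(2w+U+V+D(x)\big)\le L(f,x)\le-2\theta(U+V)+(1-2\tau)(U-V).$$

It follows that $U+V\le78Rw/\theta^2$ and $c(x)\le144Rw/\theta^2$. By Lemma 3.2, the run of $N_\emptyset$ with the same head values as $x$ has at most $3Hc(x)\le P$ jumps, where $P=432HRw/\theta^2$.

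For any run $z$, let $B(z)$ be the set of border gates whose maximum output has head value 0 and whose minimum output has head value 1. Let $\mathcal F$ consist of the sets obtained by deleting at most $P$ gates from $B(z)$, where $z$ ranges over the runs of $N_\emptyset$ with at most $P$ jumps. A run is determined by the positions of its jumps, so $|\mathcal F|\le(4m+1)^{2P}$. The family does not depend on $a$, $S$ or $f$.

A fixed set of measure greater than $\theta^2$ is missed by $S$ with probability at most $e^{-\theta^2\Lambda w}$. By the choice of $\Lambda$, with probability at least $\frac12$, $S$ meets every such set in $\mathcal F$. Assume that it does.

The run $x$ jumps on an output of each gate in $B(x)\cap S$. Therefore $B(x)\setminus S$ belongs to $\mathcal F$, and so it has measure at most $\theta^2$. Every violated gate lies in $B(x)\setminus S$ for at least one $\tau$, and there are fewer than $1/\theta$ choices of $\tau$. □

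Call $S$ *good* for $\pi$ if it has the property in Lemma 4.2. We now use Clarkson's reweighting method [4]. Let $M=\lceil\theta^{-1}\log m\rceil$.

**Lemma 4.3.** *With $M$ stages of parallel applications of Lemma 4.1, and a table independent of $a$, one can find a vector $F$ with $F_I=a$ such that*

$$L(F,x)\ge\tfrac\theta8D(F)-17\theta H\,c(x)\quad\text{for every run }x\text{ of }N.\tag{8}$$

**Proof.** If there are no border gates, use Lemma 4.1 once. Otherwise give each border gate weight 1. In each stage, let $\pi$ be proportional to the weights, find $S$ and $f$ for which the violated gates have measure at most $\theta$, and double the weights of those gates.

No randomness is needed. If the total weight is $Z$, a sample can be specified by a sequence of $\Lambda w$ integers in $[1,Z]$. There are at most $(M+1)^m$ weight vectors. By Lemma 4.2 and a union bound, for each $Z$ some collection of $\lceil m\log(M+1)\rceil+1$ sequences includes a good sample for every weight vector of total $Z$. We store these collections, try all members of the appropriate one in parallel, and keep a result with the least violated weight.

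The final total weight is at most $m(1+\theta)^M$. So each gate is violated in at most $\log m+M\log(1+\theta)\le3\theta M$ stages. Counting $v_g(f)$ as zero when $g\in S$, its average over the stages is therefore at most $7\theta$. Let $F$ be the average of the $M$ vectors $f$.

Let $x$ be a run of $N$ with $s$ swaps. By Lemma 3.2, $s\le Hc(x)$. For a given stage, let $x^S$ be the run of $N_S$ with the same head values. Then $c(x^S)\le c(x)+2s$, and by (1),

$$L(f,x)=L(f,x^S)-2\sum_{g}v_g(f),$$

where the sum is over the swaps of $x$ outside $S$. Apply (5) and average over the stages. This gives $L(F,x)\ge\frac\theta8D(F)-\theta c(x)-16\theta s$, which implies (8). □

### 4.3. Choosing a decomposition

We do not know which decomposition serves $a$. Also, (8) says little about a run with many departures. Both difficulties are resolved by looking at $D(F)$.

**Proposition 4.4.** *Apply Lemma 4.3 to every decomposition in the list, and choose one for which $D(F)$ is least. Then $F$ is a $\delta$-solution for $a$.*

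**Proof.** In a decomposition that serves $a$, we have $c(x^a)\le3Rw$. Since $L(F,x^a)\le0$, (8) gives $D(F)\le408HRw$. This bound thus holds for the chosen decomposition too, and we work with that one.

Let $x$ be any run of $N$, and put $\sigma=\delta/(12R)$. We define a run $z$ in topological order. The *tentative* head value at $e$ is $x_e^+$ if $x$ jumps at $e$, and $z_e^-$ otherwise. If $e$ is cut, $|F_e-\mu_e|\le\sigma$, and the tentative value is not $\mu_e$, we *reset* $e$ by putting $z_e^+=\mu_e$. In all other cases $z_e^+$ is the tentative value. Clearly $D(z)\le D(F)/\sigma$ and $j(z)\le j(x)$.

Let $K$ be the number of resets. Consider a cut wire on which neither $x$ nor $x^\circ$ jumps. There the number of resets equals the number of arrivals of $z$ minus its number of departures. On any other cut wire it exceeds this difference by at most one. By Lemma 3.2,

$$K\le A(z)-D(z)+|x^\circ|+|x|-j(x)\le|x|+3Rw.$$

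Since $|z|\le|x|+K$, we obtain $c(z)\le412HR(w+|x|)/\sigma$.

At each end of a wire, consider the excess in the triangle inequality,

$$|F-z|+|z-x|-|F-x|.$$

It is zero if $z=x$ at that end, and $2|F-z|$ otherwise. On a wire that is not reset, the excess at the head is either zero or equal to the excess at the tail. On a wire that is reset, the excess at the head is at most $2\sigma$. At the tail of an input wire it is zero.

Now write each term $|F-x|$ of (1) as $|F-z|+|z-x|$ minus the excess. The terms $|z-x|$ have a non-negative sum at each gate, by non-expansiveness. Hence, by (8),

$$L(F,x)\ge L(F,z)-2\sigma K\ge-\Big(\frac{7004\,\theta H^2R}{\sigma}+6\sigma R\Big)(w+|x|)\ge-\delta(w+|x|).\qquad\square$$

## 5. Comparator circuits and shallow circuits

**Theorem 5.1.** *There is a constant $C$ with the following property. Let $N$ be a comparator circuit with at most $m$ gates, $m\ge4$, and let $y$ be an input of $N$. For every $0<\delta\le\frac12$ and every integer $r\ge1$, there is a boolean circuit $B$, depending on $N$ and $y$, of depth at most*

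$$m^{3/r}\Big(\frac{\log m}{\delta}\Big)^{C^r}$$

*such that $d(B(a),N(a))\le\delta\,d(a,y)$ for every input $a$.*

**Proof.** We compute a $(\delta/4)$-solution and round its outputs to the nearest bits. Rounding at most doubles the error in Lemma 2.3.

Put $Q=\lceil8m^{1/r}\rceil$. A circuit with fewer than $Q$ gates is evaluated directly, in depth $O(Q)$. For a larger one we treat all values of $w$ in parallel, and select the result for $w=d(a,y)$. If $w=0$, the answer is the stored evaluation of $y$. Otherwise we use Proposition 4.4, with the lists of decompositions and the tables of Lemma 4.3 built into the circuit. The pieces and their reference inputs are fixed in advance, so their solutions can be computed recursively. Each level divides the number of gates by at least $m^{1/r}$, so at most $r$ levels precede direct evaluation.

Let $\delta_i$ be the accuracy required at level $i$, and put $u_i=(\log m)/\delta_i$. For an absolute constant $C_0$, the parameters of level $i$ satisfy $MT\le u_i^{C_0}$ and $u_{i+1}=T\log m\le u_i^{C_0}$. All values are exact rationals whose denominators divide the product of the numbers $MT$ over the levels. Hence each operation on vectors, including sums, sampling and table lookup, has depth $u_r^{O(1)}$.

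Level $i$ makes $MT$ successive rounds of parallel recursive calls. It then selects a decomposition by a tournament with $O(Q^3+\log m)$ rounds. Its depth $t_i$ thus satisfies

$$t_i\le u_i^{C_0}\,t_{i+1}+Q^3u_r^{O(1)}.$$

Since $u_i\le u_0^{C_0^i}$, the bound follows for a sufficiently large $C$. □

For fixed $\varepsilon>0$, take $r=\lceil6/\varepsilon\rceil$ and $\delta=m^{-\gamma}$, where $\gamma=\varepsilon/(4C^r)$. The depth is then at most $m^\varepsilon$ for large $m$. In particular, $\delta=m^{-o(1)}$ gives depth $m^{o(1)}$. For constant $\delta$, taking $r$ to be a small multiple of $\log\log m$ gives depth $m^{O(1/\log\log m)}$.

**Corollary 5.2.** *Let $\phi$ be a family of boolean functions of $s$ variables. Suppose that for each $s$ there are a comparator circuit $N$ of size $s^{O(1)}$, an input $y$, numbers $w$ and $\delta=s^{-o(1)}$, and boolean circuits $E$ and $G$ of depth $s^{o(1)}$, such that for every $z\in\{0,1\}^s$,*

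(i) $d(E(z),y)\le w$;

(ii) *$G(v)=\phi(z)$ whenever $d(v,N(E(z)))\le\delta w$.*

*Then $\phi$ has non-uniform boolean circuits of depth $s^{o(1)}$.*

**Proof.** Compose $E$, the circuit of Theorem 5.1, and $G$. □

For example, suppose a polynomial-size comparator circuit turns $w$ literals and any number of constants into $w/s^{o(1)}$ copies of $\phi$. Then $\phi$ has depth $s^{o(1)}$, as we see by taking $G$ to be a majority vote. With no bound on size, $O(s)$ literals per copy suffice for every function [12, 13].

Non-expansiveness alone is unlikely to explain Theorem 5.1. For $\phi$ in P, take a linear code of length $O(s)$ that corrects $t=\Omega(s)$ errors in polynomial time. Map a word to the unary representation of $\max(0,t-\rho)$, where $\rho$ is its distance from the encodings of inputs accepted by $\phi$. This map is non-expansive and computable in polynomial time. Approximating it as in the theorem, for a small constant $\delta$, decides $\phi$.

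We next show what would follow if the dependence on $N$ and $y$ could be removed. The argument is a predictor-corrector scheme of the kind used in parallel time integration [9].

**Proposition 5.3.** *Suppose that for all $\varepsilon,\delta>0$ there are boolean circuits of depth $O(m^\varepsilon)$, one for each $m$, with the following behavior. Given a comparator circuit $N$ with at most $m$ gates, all its wire values on an input $y$, and another input $a$, they compute $N(a)$ to within distance $\delta\,d(a,y)$. Then, for every $\varepsilon>0$, the comparator circuit value problem can be solved exactly in depth $O(m^\varepsilon)$. Uniform circuits in the hypothesis give uniform circuits in the conclusion.*

**Proof.** View $N$ as a sequence of gates acting on at most $2m$ registers, and take $\delta<\frac14$. We compute all wire values of a segment from its input and a known reference evaluation. Initially the reference is the all-zero evaluation. Let $w$ be the distance between the two inputs. The problem is trivial if $w=0$ or the segment has one gate.

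Otherwise, approximate the state at the midpoint of the segment. If the result is farther than $w$ from the reference state, undo differences until its distance is $w$. The resulting state $z$ is within $2\delta w$ of the true one.

In parallel, recursively evaluate the first half on the given input and the second half on $z$. Then evaluate the second half on the true midpoint state, using its evaluation on $z$ as the reference.

Let $t(i,j)$ be the depth for segments of at most $2^i$ gates and distance at most $2m(2\delta)^j$. Then

$$t(i,j)\le O(m^\varepsilon)+t(i-1,j)+t(i-1,j+1).$$

The recursion ends when $i=0$, or when $j$ reaches $j_0=1+\lceil\log(2m)/\log(1/(2\delta))\rceil$. The total depth is

$$O(m^\varepsilon\log m)\sum_{j\le j_0}\binom{\lceil\log m\rceil}{j},$$

which is $O(m^{2\varepsilon})$ for a sufficiently small constant $\delta$. □

## 6. Arrivals and departures in stable matching

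A *market* is a set of individuals with non-empty, strictly ordered lists of mutually acceptable partners. A set $A$ of individuals induces an instance by deleting everyone else. All stable matchings of this instance match the same set of individuals; see [6, 7]. We denote this set by $\mathcal M(A)$ when a stable matching exists, as it always does in the marriage problem.

**Theorem 6.1.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for all large $m$. For every market whose lists have total length $m$, and every set $Y$ of its individuals, there is a boolean circuit of depth at most $m^\varepsilon$, depending on the market and on $Y$, with this property. Given a set $A$ whose instance has a stable matching, it outputs a set that differs from $\mathcal M(A)$ in at most $|A\triangle Y|/m^\gamma$ individuals.*

**Proof.** We use Subramanian's network [14], as described in [7, Section 6]. It has one gate

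$$(x_1,x_2)\mapsto(y_1,y_2)=(x_1\wedge\bar x_2,\ x_2\wedge\bar x_1)$$

for each acceptable pair, at most $m$ links, and one input and one output for each individual. The gates are non-expansive. With all inputs equal to 1, stable configurations correspond to stable matchings, and an output is 1 exactly when its individual is unmatched.

A gate that receives 0 from one individual passes both values unchanged. So setting an input to 0 deletes that individual. With the indicator of $A$ as input, the outputs of a stable configuration are the indicator of $A\setminus\mathcal M(A)$.

Carry each value together with its complement. A comparator on $x_1,\bar x_2$ produces $y_1,\bar y_2$, and one on $x_2,\bar x_1$ produces $y_2,\bar y_1$. Unroll $m^2$ synchronous steps of the network, starting with all links equal to 0 and supplying a fresh copy of the input at each step. This gives a comparator circuit with $m^3$ gates. If $w=|A\triangle Y|$, its inputs for $A$ and $Y$ are at distance $2m^2w$.

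Compare the iteration for $A$ with a stable configuration. By non-expansiveness, the number of wrong outputs in a step is at most the decrease in the number of links that differ from this configuration. So at most $m$ outputs are wrong over all steps.

Apply Theorem 5.1 with the input for $Y$ as reference. For each individual, take the majority of its $m^2$ approximate outputs. The number of wrong answers is at most

$$\frac{2}{m^2}\,(2\delta m^2w+m)=4\delta w+\frac2m.$$

For a sufficiently small $\gamma>0$, Theorem 5.1 allows $\delta=m^{-2\gamma}$ with total depth at most $m^\varepsilon$. For large $m$, the displayed bound is at most $w/m^\gamma$ if $w\ge1$, and is less than 1 if $w=0$. Removing from $A$ the individuals reported as unmatched gives the required set. □
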